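\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cf}{\mathrel{\Box\!\!\rightarrow}}
\newcommand{\CO}{\mathcal{CO}}
\newcommand{\PCO}{\mathcal{PCO}}
\newcommand{\E}{\mathcal E}
\newcommand{\K}{\mathcal K}
\newcommand{\Q}{\mathbb Q}
\newcommand{\SET}[1]{\mathbf{#1}}

\title{The limits of finitary axiomatization\\ for probabilistic interventionist counterfactuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In causal multiteam semantics, probabilities are frequencies in a finite population. We extend the counterfactual logic $\PCO$ by finitely many estimands (suitably scaled rational functions of probabilities) and interpret it under a causal diagram with latent variables. The resulting logic has a finitary, weakly complete axiomatization for every finite signature exactly when the estimands are affine and one latent variable confounds all observed variables. We also characterize the diagrams for which one can decide whether a complete table of experimental probabilities is produced exactly by a finite population. The undecidability results use the recent Diophantine definition of $\mathbb Z$ in $\Q$. The positive results answer two questions of Barbero and Virtema.
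\end{abstract}

\section{Introduction}

Causal inference deals with statements such as
\begin{center}
At least half of the patients who took the drug\\ would have recovered without it
\end{center}
and with the ways in which they follow from data and from a causal diagram. \emph{Causal multiteam semantics} \cite{BS} reads such statements literally: a model is a finite population governed by causal laws, and a probability is a relative frequency. Barbero and Virtema \cite{BV} axiomatized a language $\PCO$ for this semantics. It can compare probabilities and nest observations and interventions, but it has no arithmetical operations. Their system is strongly complete and has two infinitary rules, one of which says that every probability is rational. They asked whether finitary rules suffice for weak completeness, and whether the extension $\PCO^\omega$ by countable disjunctions has a strongly complete system. For finite signatures, as considered there, we answer both questions affirmatively (Theorems \ref{thm:weak} and \ref{thm:omega}).

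Behind the first question lies a larger one: how much of causal inference can be done with finite proofs in this semantics? Two ordinary tools are missing from $\PCO$. One is nonlinear estimands, such as odds ratios and adjustment formulas. The other is the assumption, made by a causal diagram, that distinct latent causes are independent. Our first classification (Theorem \ref{thm:logic}) shows that neither can be added. Any non-affine rational function of probabilities, suitably scaled, makes validity $\Pi^0_1$-complete over some fixed finite signature. So does any diagram in which no latent variable is a parent of all observed variables. In the remaining cases our finitary system is complete.

One might still hope to reason finitely from complete data. Suppose that we know the exact distribution in every experiment that records the natural value of each observed variable and then overwrites it. Is there a finite population that obeys the diagram and produces these data? Our second classification (Theorem \ref{thm:tables}) treats this question for every diagram. If the diagram meets a graphical condition, which we call \emph{tameness}, then finite populations produce all the rational data that real probabilities can produce, and linear programming decides the question. For every other diagram the question is undecidable, for suitable fixed ranges of the observed variables. In fact, along a line segment of data that all have real-valued models, the points that come from finite populations can form any prescribed recursively enumerable set. The simplest such diagram has three pairwise confounded variables and no arrows between them, so that the data are just one joint distribution.

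With real probabilities the situation is different. Polynomial languages are decidable and have finitary axiomatizations \cite{II}, and passing from addition to multiplication only raises the complexity of satisfiability from NP to $\exists\mathbb R$ \cite{IIMM}. For fixed ranges, the data compatible with a diagram form a semialgebraic set \cite{RGW}. Linear programming has long been used for particular diagrams \cite{BP}, and recent work gives graphical conditions under which it yields observable constraints \cite{SGES} or causal bounds \cite{Bel}. It is also known that rational data can require irrational parameters when the range of a latent variable is bounded \cite{CKMSW,Shi}. We impose no such bound.

Our source of undecidability is Hilbert's tenth problem over $\Q$. Its negative solution was announced in \cite{OAI}, and we use the stronger theorem in the preprint of Bhargava and Burungale \cite{BB}. That theorem transfers at once to languages with explicit multiplication. Our task is to find multiplication in languages and data that do not display it. For estimands, we obtain it from conditioning and Jensen's inequality. Complete data are harder, since they contain no unknowns: they must certify that a system of equations has a solution without depending on that solution. We achieve this with techniques from zero-knowledge proofs \cite{BGKW}, namely computation on additive shares (cf.\ \cite{ISW}) and Chaum's masking of a sum \cite{Cha}. A device of Fritz \cite{Fri} lets latent variables ask the questions.

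\section{Preliminaries}

\subsection{Causal multiteams and the language $\PCO$}

We recall what we need from \cite{BV}. A \textbf{signature} $\sigma$ consists of a finite nonempty set of variables, each with a finite nonempty range. A \textbf{causal multiteam} $T$ consists of a finite multiset of assignments, called \textbf{rows}, and of laws that express some variables as functions of the others. The rows obey the laws, and variables without a law are \textbf{exogenous}. We assume throughout that the laws are recursive, that is, acyclic.

The \textbf{intervention} $T_{\SET X=\SET x}$ removes the laws for $\SET X$, sets $\SET X$ to $\SET x$ in every row, and recomputes the variables that still have laws. We only consider consistent conjunctions $\SET X=\SET x$, since the others give trivially true counterfactuals. \textbf{Events} are the formulas of the language $\CO$:
\[
\alpha::=Y=y\mid Y\neq y\mid\alpha\land\alpha\mid\alpha\supset\alpha\mid \SET X=\SET x\cf\alpha .
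\]
In a single row, $\land$ and $\supset$ are classical and $\cf$ performs an intervention. Thus $\bot$, $\top$ and all Boolean operations on events are definable. The \textbf{observation} $T^\alpha$ keeps the rows that satisfy $\alpha$, and $P_T(\alpha)$ is the fraction of such rows.

The \textbf{atomic formulas} of $\PCO$ are the literals $Y=y$ and $Y\neq y$, and the comparisons, by $\geq$ or $>$, of $\Pr(\alpha)$ with $\Pr(\beta)$ or with a constant in $[0,1]\cap\Q$. A literal holds in $T$ if it holds in every row. Comparisons are evaluated using $P_T$, and they all hold if $T$ is empty. Compound formulas are formed and evaluated as follows:
\begin{align*}
T&\models\psi\land\chi &&\text{iff } T\models\psi\text{ and }T\models\chi,\\
T&\models\psi\sqcup\chi &&\text{iff } T\models\psi\text{ or }T\models\chi,\\
T&\models\alpha\supset\psi &&\text{iff } T^\alpha\models\psi,\\
T&\models\SET X=\SET x\cf\psi &&\text{iff } T_{\SET X=\SET x}\models\psi.
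\end{align*}
An event, viewed as a $\PCO$ formula, holds iff it holds in every row. The language $\PCO^\omega$ also allows $\bigsqcup_i\psi_i$ for nonempty countable families.

Empty multiteams satisfy all formulas, so we define validity and consequence using nonempty ones. On these, $\PCO$ has a definable classical negation $\varphi^C$ \cite[Section 2.4]{BV}, and hence classical connectives $\to$ and $\leftrightarrow$. A deduction system is \textbf{finitary} if its proofs are finite and can be checked by an algorithm. Its theorems are then recursively enumerable (r.e.).

\subsection{Estimands}

An \textbf{estimand} is a rational function $f\in\Q(x_1,\dots,x_k)$ that takes some value in $(0,1)$ on the cube $(0,1)^k$. This condition only fixes a scale on which $f$ can be compared with probabilities. It is met by the conditional probability $x_1/x_2$, the covariance $x_1-x_2x_3$ and the odds ratio $x_1x_4/(x_2x_3)$. An estimand is \textbf{affine} if it is a polynomial of degree at most one.

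Let $\E$ be a finite set of estimands. A \textbf{term} is a constant in $[0,1]\cap\Q$, an expression $\Pr(\alpha)$, or an expression $f(\alpha_1,\dots,\alpha_k)$ with $f\in\E$. The last denotes $f(P_T(\alpha_1),\dots,P_T(\alpha_k))$, or $0$ if this is undefined. The language $\PCO[\E]$ allows the comparisons $s\geq s'$ and $s>s'$ of any two terms that are not both constants. Negation extends to it by exchanging $s\geq s'$ with $s'>s$, and $s=s'$ abbreviates two inequalities. We identify $\PCO[\emptyset]$ with $\PCO$ by reading $\epsilon\geq\Pr(\alpha)$ as $\Pr(\neg\alpha)\geq1-\epsilon$, and similarly for $>$.

\subsection{Diagrams, populations and tables}

A \textbf{diagram} $G$ is a finite directed acyclic graph whose vertices are divided into a nonempty set $\SET V$ of \textbf{observed} variables and a set of \textbf{latent} variables. We use the normal form of Evans \cite{Eva}: latent variables have no parents, every observed variable has a latent parent, and the sets of children of distinct latent variables are incomparable. A set of observed variables is \textbf{confounded} if its members have a common latent parent. Signatures and formulas for $G$ involve only $\SET V$.

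A \textbf{model} of $G$ gives each latent variable a finite range and a distribution with positive real weights, and gives each observed variable a function of its parents. The latent variables are mutually independent. The model is \textbf{rational} if its weights are. A rational model yields a causal multiteam: take each tuple of latent values with multiplicity proportional to its probability, and complete it using the functions. We call the result a \textbf{$G$-population}. The $G$-populations are thus the nonempty causal multiteams that obey $G$ and have independent exogenous latent variables.\footnote{Constant laws are excluded in \cite{BV}. A variable with a constant law can be treated as an exogenous variable with a constant column, which changes no truth values.}

Let $w$ assign values to $\SET V$. The \textbf{response} $V[w]$ is the value that $V$ takes when all other observed variables are set according to $w$. It is a function of the latent parents of $V$ and of the values imposed on its observed parents, and ``$V[w]=v$'' is a $\CO$ event.

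A \textbf{table} $P$ specifies, for each $w$, a distribution $P(\cdot\mid w)$ on the assignments to $\SET V$. A model or population \textbf{produces} $P$ if $(V[w])_{V\in\SET V}$ has distribution $P(\cdot\mid w)$ for every $w$. These are the ``observe and do'' data of \cite{AWS}. If $G$ has no arrows between observed variables, they amount to the observational distribution. For a rational table $P$, a conjunction $\varphi_P$ of atomic $\PCO$ formulas says that $P$ is produced.

We will use the following fact when several variables are forced to agree.

\begin{lemma}\label{lem:copy}
If a function on a Cartesian product depends only on the coordinates in $I$, and also only on those in $J$, then it depends only on those in $I\cap J$.
\end{lemma}

\begin{proof}
Let $p$ and $p'$ agree on $I\cap J$. The point that equals $p$ on $I$ and $p'$ elsewhere agrees with $p'$ on $J$. The function therefore takes the same value at all three points.
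\end{proof}

\section{The axiom system}

Let $\K$ be either the class of all nonempty causal multiteams over a given set of variables, or the class of $G$-populations for a diagram $G$. We call the pair $(\E,\K)$ \textbf{linear} if every estimand in $\E$ is affine and, in the second case, $\SET V$ is confounded. In this section and the next we fix a linear pair and a signature $\sigma$.

\subsection{Further notation}

The \textbf{type} of a row lists the values that the variables of $\sigma$ take in it under each intervention on those variables, including the empty intervention. There are finitely many types, and every set of types is defined by an event. Successive interventions amount to a single one, so the type of a row determines which events it satisfies, as well as its type after an intervention. Hence truth in $T$ depends only on the distribution of types in $T$.

We can compute sets of types $\Theta_1,\dots,\Theta_N$ such that the type distributions occurring in $\K$ are exactly the rational distributions supported within some $\Theta_i$. For the class of all causal multiteams, take one set for each system of laws, consisting of the types of the rows that obey it. For $G$-populations, take the single set of types that arise when all latent variables are constant. Every row has such a type, and the common latent parent can mix these types in any rational proportions. Let $\delta_i$ be an event that defines $\Theta_i$.

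A \textbf{prefix} $\pi$ is a finite, possibly empty, string of operators ``$\alpha\supset$'' and ``$\SET X=\SET x\cf$''. Performed from left to right, it either discards a row or transforms it. A \textbf{bet} is a formula $\theta$ of the form $\pi(s\geq s')$. Its \textbf{payoff} $g_\theta$ in a row is $0$ if $\pi$ discards the row, and otherwise the value of $s-s'$ in the multiteam consisting of the transformed row. Payoffs are rational and depend only on types. Since affine functions commute with averages,
\begin{equation}\label{eq:bet}
T\models\theta\quad\text{iff}\quad\text{the sum of $g_\theta$ over the rows of $T$ is nonnegative.}
\end{equation}

\subsection{Axioms and rules}

The system $\mathsf F$ has modus ponens for $\to$ and the following axioms.

\begin{itemize}
\item[F1.] All instances of classical tautologies in $\land,\sqcup,{}^C,\top,\bot$.
\item[F2.] $\pi(\psi\circ\chi)\leftrightarrow(\pi\psi\circ\pi\chi)$, for $\circ\in\{\land,\sqcup\}$.
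\item[F3.] $\pi\alpha\leftrightarrow\pi(\Pr(\alpha)\geq1)$, for literals $\alpha$.
\item[F4.] $\pi(s>s')\leftrightarrow\big(\pi(s'\geq s)\to\pi(\Pr(\bot)\geq1)\big)$.
\item[F5.] $\delta_1\sqcup\dots\sqcup\delta_N$.
\item[F6.] $(\delta_i\land\theta_1\land\dots\land\theta_m)\to(\eta_1\sqcup\dots\sqcup\eta_n)$, for bets, possibly repeated, such that
\[
g_{\theta_1}+\dots+g_{\theta_m}\leq g_{\eta_1}+\dots+g_{\eta_n}
\]
at every type in $\Theta_i$. If $n=0$, the consequent is $\bot$ and the inequality must be strict at every such type.
\end{itemize}

For $\PCO^\omega$ we extend $\mathsf F$ to a natural deduction system $\mathsf F^\omega$, whose derivations are countable well-founded trees. It has the axiom
\begin{itemize}
\item[R.] $\bigsqcup_{\epsilon\in[0,1]\cap\Q}\Pr(\alpha)=\epsilon$
\end{itemize}
and the following rules, for every prefix $\pi$.
\begin{itemize}
\item From $\bot$ infer any formula.
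\item From $\pi\psi$ and $\pi\chi$ infer $\pi(\psi\land\chi)$, and conversely.
\item From any $\pi\psi_j$ infer $\pi\bigsqcup_i\psi_i$.
\item From $\pi\bigsqcup_i\psi_i$ and, for each $i$, a derivation of $\varphi$ with the additional assumption $\pi\psi_i$, infer $\varphi$ and discharge these assumptions.
\end{itemize}

\subsection{Remarks on the axioms and rules}

Axioms F1--F4 are variants of principles in \cite{BV}, and R corresponds to their rule $\bot^\omega$. Axiom F6 adapts the cancellation conditions of Scott \cite{Sco} and of Heifetz and Mongin \cite{HM}. It treats conditioning in the manner of de Finetti, by calling off a bet when its condition fails. The arithmetic is confined to a decidable side condition, so $\mathsf F$ is finitary and needs no extension of the language. The connection between $\PCO$ and linear inequalities is studied semantically in \cite{BV2}.

\section{Soundness and completeness}

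\begin{proposition}[Soundness]
The systems $\mathsf F$ and $\mathsf F^\omega$ are sound over $\K$.
\end{proposition}

\begin{proof}
Only F4 and F6 need comment. Both sides of F4 hold if $\pi$ discards all rows. Otherwise both say that $s'\geq s$ fails after $\pi$.

Suppose that $T$ satisfies the antecedent of F6. Its rows have types in $\Theta_i$, so we may sum the side condition over them. By \eqref{eq:bet}, the left side has a nonnegative sum. If $n=0$, this contradicts strictness. If $n>0$, some $g_{\eta_j}$ has a nonnegative sum, and $T\models\eta_j$.
\end{proof}

\begin{theorem}[Weak completeness]\label{thm:weak}
If $(\E,\K)$ is linear, then $\mathsf F$ derives every $\PCO[\E]$ formula of signature $\sigma$ that is valid over $\K$.
\end{theorem}

\begin{proof}
Induction on $\varphi$, using F1--F4, shows that $\pi\varphi$ is provably equivalent to a Boolean combination of bets, for every $\pi$. Passing to conjunctive normal form, it suffices to derive each valid clause $\bigwedge_j\theta_j\to\bigsqcup_l\eta_l$ of bets. By F5, it suffices to derive it under each antecedent $\delta_i$.

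Consider the following inequalities in unknowns $p_\tau\geq0$, for $\tau\in\Theta_i$:
\[
\sum_\tau p_\tau\geq1,\qquad \sum_\tau p_\tau g_{\theta_j}(\tau)\geq0,\qquad -\sum_\tau p_\tau g_{\eta_l}(\tau)\geq1 .
\]
A rational solution, once normalized, would be the type distribution of a member of $\K$ that falsifies the clause. So there is none. By Farkas' lemma there are nonnegative integers $c,a_j,b_l$ with $c+\sum_lb_l>0$ and
\[
c+\sum_ja_jg_{\theta_j}\leq\sum_lb_lg_{\eta_l}\quad\text{on }\Theta_i .
\]
Take $a_j$ copies of $\theta_j$ and $b_l$ copies of $\eta_l$. If all $b_l$ vanish, then $c>0$. In either case we obtain an instance of F6, which gives the desired formula by F1.
\end{proof}

The uncountable language can now be handled without a Lindenbaum lemma.

\begin{theorem}[Strong completeness]\label{thm:omega}
Let $\Gamma\cup\{\varphi\}$ be any set of $\PCO^\omega$ formulas of signature $\sigma$. If $\Gamma\models\varphi$ over all causal multiteams, then $\Gamma\vdash\varphi$ in $\mathsf F^\omega$.
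\end{theorem}

\begin{proof}
Let the events $\alpha_1,\dots,\alpha_n$ define the individual types. By R and $n$ nested eliminations of $\bigsqcup$, it suffices to show $\Gamma,\Delta\vdash\varphi$ for every formula $\Delta$ of the form $\bigwedge_i\Pr(\alpha_i)=\epsilon_i$. If $\Delta$ has no nonempty model, then $\Delta\vdash\bot$ by Theorem \ref{thm:weak}. Otherwise let $T$ be such a model. All nonempty models of $\Delta$ satisfy the same formulas as $T$.

We claim that $T\models\pi\psi$ implies $\Delta\vdash\pi\psi$, and that $T\not\models\pi\psi$ implies $\Delta,\pi\psi\vdash\bot$. We use induction on $\psi$, for all $\pi$ at once. The atomic case is Theorem \ref{thm:weak}. For $\land$ and $\bigsqcup$, the first assertion follows by the introduction rule and the second by the elimination rule. An outermost $\supset$ or $\cf$ is absorbed into the prefix.

If $T\models\Gamma$, then $T\models\varphi$, and so $\Delta\vdash\varphi$. Otherwise $\Delta,\gamma\vdash\bot$ for some $\gamma\in\Gamma$.
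\end{proof}

\section{Incompleteness}

\subsection{Product systems}

All our undecidability results depend on the following theorem.

\begin{theorem}[{\cite[Corollary 1.2(1)]{BB}}]\label{thm:BB}
For every r.e.\ set $S\subseteq\Q$ there is a polynomial $F$ with integer coefficients such that, for rational $\epsilon$, we have $\epsilon\in S$ iff $F(\epsilon,\SET y)=0$ for some tuple $\SET y$ of rationals.
\end{theorem}

A \textbf{product system} $(\chi,t)$ consists of a surjection $\chi:U\times U'\to K$ between finite sets and a rational distribution $t$ on $K$. We call the elements of $K$ \textbf{colours}. A \textbf{solution} is a pair of distributions $q$ on $U$ and $r$ on $U'$ such that
\[
\sum_{\chi(u,v)=k}q_ur_v=t_k\qquad\text{for all }k\in K.
\]

\begin{lemma}\label{lem:product}
Let $S\subseteq[0,1]\cap\Q$ be r.e. There are $\chi,t^0,t^1$ with the following property. For every rational $\epsilon\in[0,1]$, the system $(\chi,t^\epsilon)$ with $t^\epsilon=(1-\epsilon)t^0+\epsilon t^1$ has a real solution, and it has a rational solution iff $\epsilon\in S$.
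\end{lemma}

\begin{proof}
We first bound the unknowns, by a variant of a trick of R.~M.~Robinson (see \cite{Smo}). Take $F$ from Theorem \ref{thm:BB}, let $d>\deg F$, and consider the polynomial equations
\begin{equation}\label{eq:dio}
x_0=\epsilon,\qquad h^dF(x_0,\SET x/h)=0,\qquad h^2+2v^2=1 .
\end{equation}
The middle polynomial is divisible by $h$. So there is always a real solution with coordinates in $[-1,1]$, given by $\SET x=0$, $h=0$ and $v=1/\sqrt2$. Any rational solution has $h\neq0$ and shows that $\epsilon\in S$. Conversely, let $F(\epsilon,\SET y)=0$ with $\SET y$ rational. Rational points are dense on the ellipse, so we can choose $h\neq0$ small and put $\SET x=h\SET y$. This gives a rational solution with coordinates in $[-1,1]$.

Replace the unknowns by expressions $2z_i-3$, so that the box becomes $1\leq z_i\leq2$. Let $n$ bound the degrees of the equations, and put $H=2^n$. Let $U'$ consist of a symbol $1$ and of two symbols $M,\overline M$ for each nonconstant monomial $M$ of degree at most $n$. Consider the equations
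\[
\frac{r_M}{r_1}+\frac{r_{\overline M}}{r_1}=H,\qquad\qquad
\frac{r_{Mz_i}}{r_M}+\frac{r_{\overline{z_i}}}{r_1}=H,
\]
the second for $\deg M<n$. They force $r_M/r_1=M(\SET z)$ and $r_{\overline M}/r_1=H-M(\SET z)$, where $z_i=r_{z_i}/r_1$. Add the equations \eqref{eq:dio}, writing a nonconstant monomial $M$ as $r_M/r_1$ if its coefficient is positive and as $H-r_{\overline M}/r_1$ if it is negative, and omitting any trivial equation. Each equation now says that a sum of terms $a\,r_i/r_j$, with $a>0$ rational and $i\neq j$, equals a rational number $c$. Only the numbers $c$ depend on $\epsilon$, and they do so affinely.

Let $U$ have one element for each occurrence of a term, and one spare element. Fix a rational $\rho>0$, to be chosen below. If $u$ stands for $a\,r_i/r_j$, give the pair $(u,j)$ a colour of its own, with target probability $a\rho$. Give $(u,i)$ a colour that names the equation in which the term occurs, with target probability $c\rho$. All other pairs receive one further colour, with the remaining probability.

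In a solution of this product system, $q_ur_j=a\rho$. Hence $r_j>0$ and $q_ur_i=\rho\,a\,r_i/r_j$, so $r$ satisfies our equations. A rational solution therefore gives a rational solution of \eqref{eq:dio}.

Conversely, a solution $\SET z$ in the box determines a distribution $r$ through the ratios above. Since $r_M+r_{\overline M}=Hr_1$, the number $r_1$ is a positive rational that does not depend on $\SET z$ or $\epsilon$. Every denominator $r_j$ is at least $r_1$. Put $q_u=a\rho/r_j$, where $\rho$ is $r_1$ divided by the sum of all the coefficients $a$. These numbers sum to at most $1$, and the spare element takes the rest. We obtain a solution, which is rational if $\SET z$ is. In particular, the targets do form a distribution.
\end{proof}

\subsection{Defining independence}

\begin{lemma}\label{lem:estimand}
Suppose that some $f\in\E$ is not affine. For every $\chi$ there is a signature in which we can compute, from $t$, a $\PCO[\E]$ formula that is satisfiable in $\K$ iff $(\chi,t)$ has a rational solution.
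\end{lemma}

\begin{proof}
Let $f$ have $n$ arguments. The points of $(0,1)^n$ where $f$ is defined and lies in $(0,1)$ form a nonempty open set. The Hessian of $f$ does not vanish on all of it. So at some rational point of this set, $f$ has a nonzero second derivative in some rational direction. Parametrize a short segment in that direction by a rational affine map $p:[0,1]\to(0,1)^n$. Then $\bar f=f\circ p$ has values in $(0,1)$, is rational at rational arguments, and is strictly convex or strictly concave.

Let the values of one variable $Y$ be tuples consisting of some $X\in U$, some $X'\in U'$, and $n+1$ bits for each $u\in U$. The bits define events $\alpha^u_1,\dots,\alpha^u_n,\beta^u$. Every rational distribution of $Y$ occurs in $\K$. Take the conjunction of the following formulas, for all $u,v,i,k$:
\begin{gather*}
(X'=v\land X\neq u)\supset\Pr(\alpha^u_i)=p_i(0),\\
(X'=v\land X=u)\supset\Pr(\alpha^u_i)=p_i(1),\\
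X'=v\supset f(\alpha^u_1,\dots,\alpha^u_n)=\Pr(\beta^u),\\
f(\alpha^u_1,\dots,\alpha^u_n)=\Pr(\beta^u),\qquad\Pr(\chi(X,X')=k)=t_k .
\end{gather*}

Suppose that it holds, and let $q,r$ be the distributions of $X,X'$. Fix $u$. For $r_v>0$, let $x_v$ be the probability of $X=u$ given $X'=v$. By the first two lines, the events $\alpha^u_i$ have probabilities $p_i(x_v)$ given $X'=v$. Their unconditional probabilities are therefore $p_i(\sum_vr_vx_v)$. The next two formulas give
\[
\bar f\Big(\sum_vr_vx_v\Big)=P_T(\beta^u)=\sum_vr_v\bar f(x_v).
\]
By the equality case of Jensen's inequality, all the $x_v$ coincide. Thus $X$ and $X'$ are independent, and $(q,r)$ is a rational solution.

Conversely, let $(q,r)$ be a rational solution, and take $X,X'$ independent with these distributions. Given $X$ and $X'$, let the bits be independent. Give $\alpha_i^u$ probability $p_i(1)$ if $X=u$ and $p_i(0)$ otherwise, and give $\beta^u$ probability $\bar f(q_u)$. This rational distribution satisfies the formula.
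\end{proof}

\begin{lemma}\label{lem:diagram}
Suppose that $\SET V$ is not confounded in $G$. For every $\chi$ there is a signature in which we can compute, from $t$, a $\PCO$ formula that holds in some $G$-population iff $(\chi,t)$ has a rational solution.
\end{lemma}

\begin{proof}
Let $\SET M\subseteq\SET V$ be a minimal set that is not confounded, and choose distinct $A,C\in\SET M$. Give all observed variables the range $U\times U'$, and fix an assignment $w$. Let $X$ be the first component of $A[w]$, and let $X'$ be the second component of $C[w]$. The formula says that:
\begin{itemize}
\item in every row, $V[w]$ has first component $X$ for all $V\in\SET M\setminus\{C\}$;
\item in every row, $V[w]$ has second component $X'$ for all $V\in\SET M\setminus\{A\}$;
\item $\chi(X,X')$ has distribution $t$.
\end{itemize}
Suppose that it holds. By Lemma \ref{lem:copy}, $X$ depends only on the common latent parents of $\SET M\setminus\{C\}$, and $X'$ only on those of $\SET M\setminus\{A\}$. These two sets of parents are disjoint, since $\SET M$ is not confounded. So $X$ and $X'$ are independent and give a rational solution.

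Conversely, both sets of parents are nonempty by minimality. Given a rational solution $(q,r)$, let one member of each carry $X\sim q$ and $X'\sim r$ respectively, and let the observed variables copy these values.
\end{proof}

\begin{theorem}[Classification of logics]\label{thm:logic}
Let $\E$ be a finite set of estimands. Let $\K$ consist of all nonempty causal multiteams over given variables, or of all $G$-populations.
\begin{enumerate}
\item If $(\E,\K)$ is linear, then $\PCO[\E]$ has a sound and weakly complete finitary system over $\K$ for every signature.
\item Otherwise there is a signature for which validity over $\K$ is $\Pi^0_1$-complete, so that no such system exists.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 was proved in the previous section. For part 2, the invalid formulas are r.e., since we can enumerate finite multiteams and evaluate formulas in them. Apply Lemma \ref{lem:product} to a $\Sigma^0_1$-complete set $S$, and then apply Lemma \ref{lem:estimand} or \ref{lem:diagram}. The map $\chi$, and hence the signature, does not depend on $\epsilon$. The negation of the formula obtained from $t^\epsilon$ is valid iff $\epsilon\notin S$.
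\end{proof}

\section{Reasoning from a complete table}

The formulas of the previous section leave many observable probabilities unspecified. We now restrict attention to the formulas $\varphi_P$, which specify them all.

Two distinct observed variables are \textbf{neighbours} if they have a common latent parent. We write $A\preceq B$ if every parent of $A$, observed or latent, is a parent of $B$. For a set $\SET B$, we write $A\preceq\SET B$ if $A\preceq B$ for all $B\in\SET B$.

\begin{definition}
A diagram is \textbf{tame} if the following hold.
\begin{itemize}
\item[(a)] Every set of pairwise neighbours is confounded.
\item[(b)] If $A\neq C$ are not neighbours, and $\SET N$ is the set of their common neighbours, then $A\preceq\SET N$ or $C\preceq\SET N$.
\end{itemize}
\end{definition}

\begin{example}
A diagram in which each observed variable has just one latent parent is tame. This covers the instrumental variable and front-door diagrams. Next, take an undirected graph, put a latent variable on each edge, and draw no arrows between observed variables. The path on four vertices gives a tame diagram. The path on five vertices violates (b), and the triangle violates (a).
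\end{example}

\subsection{Tame diagrams}

For the induction we separate imposed values from responses. A \textbf{network} consists of observed variables, latent variables and finite-valued \textbf{inputs}. The parents of an observed variable are some inputs and at least one latent variable. Sets of children need not be incomparable. Models and tameness are defined as before. A table for a network specifies distributions $P(\cdot\mid w)$ for some set of input settings $w$, not necessarily all. A diagram becomes a network when we regard the imposed values as inputs, and this preserves tameness.

\begin{lemma}\label{lem:split}
Suppose that two distinct observed variables of a tame network are not neighbours. Then there are disjoint sets $\SET D,\SET N$ of observed variables, with $\emptyset\neq\SET D\neq\SET V$, such that every $A\in\SET D$ satisfies $A\preceq\SET N$ and has all its neighbours in $\SET D\cup\SET N$.
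\end{lemma}

\begin{proof}
Let $\SET N$ be a largest set that is the set of common neighbours of two distinct non-neighbours. Call two distinct non-neighbours \emph{partners} if their set of common neighbours is $\SET N$. Choose a variable $C$ that has a partner, with $C\not\preceq\SET N$ if possible, and let $\SET D$ be the set of its partners. Then $C\notin\SET D$ and $\SET D\cap\SET N=\emptyset$. Every $A\in\SET D$ satisfies $A\preceq\SET N$: this follows from (b) if $C\not\preceq\SET N$, and from the choice of $C$ otherwise.

Let $A'\notin\SET N$ be a neighbour of $A\in\SET D$. Then $A'$ is neither $C$ nor a neighbour of $C$. A latent parent shared by $A$ and $A'$ is a parent of all of $\SET N$. Hence the common neighbours of $A'$ and $C$ include $\SET N$, and maximality gives $A'\in\SET D$.
\end{proof}

\begin{proposition}\label{prop:tame}
If a model of a tame network produces a rational table, then so does a rational model. Whether this is the case is decidable.
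\end{proposition}

\begin{proof}
We use induction on the number of observed variables. Suppose first that they are pairwise neighbours. Every model produces a convex combination of the finitely many tables obtained with constant latent variables. By (a) there is a common latent parent, so every such combination is produced. The weights must solve a rational linear program, which has a rational solution if it has any.

Otherwise, take $\SET D,\SET N$ from Lemma \ref{lem:split}. Let $\SET L$ be the set of latent variables with a child in $\SET D$, and fix $L_0\in\SET L$. For every member of $\SET L$, the children outside $\SET D$ are exactly the members of $\SET N$.

We form two smaller networks. The first keeps only the observed variables in $\SET D$. The second keeps only those outside $\SET D$, and has a new input whose values are the assignments $d$ to $\SET D$ and whose children are the members of $\SET N$. Deleting observed variables preserves tameness. The new input has the same children as $L_0$, so it does not alter $\preceq$. Thus both networks are tame.

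Given a rational table $P$, let $P_1$ be its marginal on $\SET D$. Whenever $P_1(d\mid w)>0$, put
\[
P_2(v\mid w,d)=\frac{P(d,v\mid w)}{P_1(d\mid w)} .
\]
These are rational tables for the two networks.

Suppose that a model produces $P$. Its restriction produces $P_1$. Write $w'$ for the restriction of $w$ to the inputs with a child in $\SET D$. For each pair $(w',d)$ such that $\SET D$ responds to $w'$ with $d$ with positive probability, draw a copy of $\SET L$ conditioned on this response. Let $L_0$ carry all these copies. The members of $\SET N$ have access to $w'$, $d$ and $L_0$, so they can apply their old functions to the appropriate copy. The other remaining variables do not depend on $\SET L$, and the latent variables outside $\SET L$ are unaffected by the conditioning. This model produces $P_2$.

Conversely, take models of $P_1$ and $P_2$ and run them independently, letting each latent variable carry a pair of values. Since $A\preceq\SET N$ for all $A\in\SET D$, the members of $\SET N$ can compute the response of $\SET D$ in the first model and use it as the new input in the second. The combined model produces $P$, and it is rational if both parts are. Both assertions now follow by induction.
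\end{proof}

\subsection{Hiding a solution}

Fix $\chi:U\times U'\to K$. We construct three outputs whose distribution certifies a solution of $(\chi,t)$, yet depends only on $t$. All vector spaces in this subsection are over $\mathbb F_2$.

For $h=(y,y')\in\mathbb F_2^U\times\mathbb F_2^{U'}$, consider the quadratic forms
\[
y_uy_{\tilde u}\ \ (u\neq\tilde u),\qquad y'_vy'_{\tilde v}\ \ (v\neq\tilde v),\qquad\sum_{\chi(u,v)=k}y_uy'_v\ \ (k\in K).
\]
Write the list of their values as $\Phi(h,h)$, where $\Phi$ is a bilinear map into a finite space $Z$. Let $\hat k\in Z$ have a $1$ in the coordinate for $k$ and $0$ elsewhere. Then $\Phi(h,h)=\hat k$ iff $y$ and $y'$ are the unit vectors of some $u$ and $v$ with $\chi(u,v)=k$.

Let $E=\{1,\dots,9\}^2$. Given distributions $q$ on $U$ and $r$ on $U'$, we draw two independent \textbf{seeds}.
\begin{itemize}
\item The left seed contains $u\sim q$ and \textbf{shares} $y_1,\dots,y_9\in\mathbb F_2^U$, uniform subject to their sum being the unit vector of $u$. It also contains an independent uniform \textbf{key} $\kappa_{ef}=\kappa_{fe}\in Z$ for each pair of distinct $e,f\in E$, and an independent uniform \textbf{label} $z^*\in E$.
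\item The right seed contains $v\sim r$, shares $y'_1,\dots,y'_9$ of the unit vector of $v$ drawn in the same way, and an independent uniform label $x^*\in E$.
\end{itemize}
Put $h_i=(y_i,y'_i)$. For $e=(i,j)$, define two \textbf{pages} $\ell_e,\ell'_e$ and a \textbf{message} $m_e$ by
\begin{equation}\label{eq:message}
\begin{gathered}
\ell_e=\big(y_i,y_j,(\kappa_{ef})_{f\neq e}\big),\qquad \ell'_e=(y'_i,y'_j),\\
m_e=\Phi(h_i,h_j)+\sum_{f\neq e}\kappa_{ef}.
\end{gathered}
\end{equation}
Each key occurs in two messages. So, for any values of the shares and keys,
\begin{equation}\label{eq:sum}
\sum_{e\in E}m_e=\Phi\Big(\sum_ih_i,\sum_ih_i\Big).
\end{equation}
Given two \textbf{questions} $x,z\in E$, the \textbf{outputs} are
\[
a=(z^*,\ell_x),\qquad b=\big(x^*,z^*,\ell_{x^*},\ell'_{z^*},(m_e)_{e\in E}\big),\qquad c=(x^*,\ell'_z).
\]
Thus $a$ is computed from $x$ and the left seed, $c$ from $z$ and the right seed, and $b$ from the two seeds.

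\begin{lemma}\label{lem:hide}
For fixed questions $x,z$, the distribution of $(a,b,c)$ given $u,v$ is rational, and it depends on $u,v$ only through $k=\chi(u,v)$.
\end{lemma}

\begin{proof}
Once $u,v$ are fixed, all random choices are uniform on finite sets, so the distribution is rational. Condition on the labels, which are independent of $u,v$. Let $E_0=\{x,z,x^*,z^*\}$, and let $I$ be the set of indices occurring in these pairs. The outputs are determined by the shares $h_i$ with $i\in I$, the keys $\kappa_{ef}$ with $e\in E_0$, and the messages. Since $|I|\leq8$, these shares and keys are independent and uniform, whatever $u$ and $v$ are. They determine $m_e$ for $e\in E_0$.

Now condition on these keys and on all the shares. The remaining keys contribute to $(m_e)_{e\notin E_0}$ through a linear map. Its image is the space of all tuples with sum zero, as one sees by using only the keys that involve one fixed element of $E\setminus E_0$. By \eqref{eq:sum}, the remaining messages are therefore uniform subject to $\sum_{e\in E}m_e=\hat k$. This conditional distribution depends only on $k$ and on the messages $m_e$ with $e\in E_0$.
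\end{proof}

We denote this distribution by $R_k(\cdot\mid x,z)$, and put $R^t=\sum_kt_kR_k$. The outputs obtained from any solution of $(\chi,t)$ have distribution $R^t$. The marginal of $b$ does not depend on the questions.

\begin{lemma}\label{lem:extract}
Let $\lambda,\mu$ be independent finite random variables with positive rational weights. Let $a^e(\lambda)$, $c^e(\mu)$ for $e\in E$, and $b(\lambda,\mu)$ be functions such that:
\begin{enumerate}
\item $(a^e(\lambda),b(\lambda,\mu),c^e(\mu))$ lies in the support of $R^t(\cdot\mid e,e)$, for all $e,\lambda,\mu$;
\item $b(\lambda,\mu)$ has the distribution of $b$ under $R^t$.
\end{enumerate}
Then $(\chi,t)$ has a rational solution.
\end{lemma}

\begin{proof}
By 1, the label $x^*$ in $b(\lambda,\mu)$ equals the one in $c^e(\mu)$, so it depends only on $\mu$. Likewise $z^*$ depends only on $\lambda$. By 2, each label takes every value in $E$.

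Fix $\lambda$ and $e,f\in E$, and choose $\mu$ with $x^*=f$. By 1 applied to $f$, the left page in $b(\lambda,\mu)$ is the page in $a^f(\lambda)$. By 1 applied to $e$, it agrees with the page in $a^e(\lambda)$ on every share or key that occurs in both. The pages in the outputs $a^e(\lambda)$ are therefore consistent with each other, and they define shares $y_i(\lambda)$ and keys $\kappa_{ef}(\lambda)=\kappa_{fe}(\lambda)$. In the same way, the pages in the outputs $c^e(\mu)$ define shares $y'_i(\mu)$.

By 1 again, each message in $b(\lambda,\mu)$ satisfies \eqref{eq:message} for these shares and keys. Hence \eqref{eq:sum} holds. By 2, its left side equals $\hat k$ with probability $t_k$, for each $k$. It follows that $\sum_iy_i(\lambda)$ and $\sum_iy'_i(\mu)$ are the unit vectors of some $u(\lambda)$ and $v(\mu)$, and that $\chi(u(\lambda),v(\mu))$ has distribution $t$. The distributions of $u(\lambda)$ and $v(\mu)$ form a rational solution.
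\end{proof}

\subsection{Key lemmas and conclusion}

It remains to fit this construction into an arbitrary diagram that is not tame.

\begin{lemma}\label{lem:obstruction}
If a diagram is not tame, then it has observed variables $A,C$ and a nonempty set $\SET B$ of observed variables with the following properties. The sets $\SET B\cup\{A\}$ and $\SET B\cup\{C\}$ are confounded, but $\SET B\cup\{A,C\}$ is not. Moreover, each $V\in\{A,C\}$ has either
\begin{itemize}
\item[(i)] an observed parent that is not a parent of all members of $\SET B$, or
\item[(ii)] a neighbour $V'$ such that $\SET B\cup\{V,V'\}$ is not confounded.
\end{itemize}
\end{lemma}

\begin{proof}
If (a) fails, take a minimal set of pairwise neighbours that is not confounded. It has at least three elements. Call two of them $A$ and $C$, and let $\SET B$ consist of the others. Then (ii) holds with $A'=C$ and $C'=A$.

Suppose that (a) holds and (b) fails. Then there are distinct non-neighbours $A,C$ with common neighbours $B_1,B_2$ such that $A\not\preceq B_1$ and $C\not\preceq B_2$. If $B_1$ and $B_2$ are distinct non-neighbours, a latent parent shared by $C$ and $B_2$ shows that $C\not\preceq B_1$, and we replace $B_2$ by $B_1$. So we may assume that $B_1$ and $B_2$ are equal or neighbours. By (a), the set $\SET B=\{B_1,B_2\}$ has the required confounding properties.

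Take a parent of $A$ that is not a parent of $B_1$. If it is observed, (i) holds. If it is latent, then one of its children $A'$ is not a neighbour of $B_1$. Indeed, otherwise its children together with $B_1$ would be confounded by (a), contrary to the normal form. Since $A$ is a neighbour of $B_1$, we have $A'\neq A$, and (ii) holds. The argument for $C$ and $B_2$ is the same.
\end{proof}

\begin{lemma}\label{lem:embed}
Let $G$ be a diagram that is not tame. For every $\chi$ there are a signature and rational tables $P_k$, for $k\in K$, such that the table $P^t=\sum_kt_kP_k$ has the following properties for every rational distribution $t$ on $K$.
\begin{enumerate}
\item If $(\chi,t)$ has a real solution, then a model of $G$ produces $P^t$.
\item $(\chi,t)$ has a rational solution iff a $G$-population produces $P^t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $A,\SET B,C$ from Lemma \ref{lem:obstruction}. For each of $A$ and $C$, fix one of the alternatives (i), (ii) and a witness for it. The values of every observed variable are tuples with five fields, ranging over the possible outputs $a,b,c$ and questions $x,z$. A variable \emph{reports} a quantity by writing it in the corresponding field. Unused fields hold fixed default values.

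The variable $A$ reports $a$, every member of $\SET B$ reports $b$, and $C$ reports $c$. If (i) was chosen for $A$, then $x$ is the $x$-field of the value imposed on the chosen parent. If (ii) was chosen, then $x$ is drawn uniformly and is reported by both $A$ and $A'$. The question $z$ is obtained in the same way for $C$, using $z$-fields and, in case (ii), an independent draw. The table $P_k$ describes the result of drawing $(a,b,c)$ from $R_k(\cdot\mid x,z)$.

Let $(q,r)$ be a solution. A common latent parent of $\SET B\cup\{A\}$ can carry the left seed, and one of $\SET B\cup\{C\}$ can carry the right seed. In case (ii), a common latent parent of $V$ and $V'$ carries the question. Every variable can then compute what it has to report. By Lemma \ref{lem:hide}, this model produces $P^t$. It is rational if $q$ and $r$ are.

Conversely, suppose that a rational model produces $P^t$. Fix the values imposed on all observed variables other than the parents chosen under (i). Among the common latent parents of $\SET B$, let $\lambda$ be the tuple of those that are parents of $A$, and let $\mu$ be the tuple of the others. Let $\omega$ consist of the remaining latent variables and the imposed values that we have not fixed. Every tuple of latent values has positive probability. So, for all $\lambda,\mu,\omega$, the responses lie in the support of the table, and all reports of the same quantity coincide.

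By Lemma \ref{lem:copy}, $b$ depends only on the common parents of $\SET B$, and hence only on $(\lambda,\mu)$. The output $a$ depends only on $(\lambda,\omega)$. The output $c$ depends only on $(\mu,\omega)$, because $\SET B\cup\{A,C\}$ is not confounded. Each question depends only on $\omega$. This is immediate in case (i). In case (ii), the question depends only on the common parents of $V$ and $V'$, and none of these belongs to $\lambda$ or $\mu$, because $\SET B\cup\{V,V'\}$ is not confounded.

For each $e\in E$, the table gives positive probability to $x=z=e$ under suitable imposed values. So there is an $\omega_e$ at which both questions equal $e$. The functions $a(\lambda,\omega_e)$, $c(\mu,\omega_e)$ and $b(\lambda,\mu)$ satisfy the hypotheses of Lemma \ref{lem:extract}, which gives a rational solution.
\end{proof}

\begin{theorem}[Classification of diagrams]\label{thm:tables}
Let $G$ be a diagram.
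\begin{enumerate}
\item If $G$ is tame, then every rational table produced by a model of $G$ is produced by a $G$-population. It is decidable whether a given rational table is so produced.
\item If $G$ is not tame, then for every r.e.\ set $S\subseteq[0,1]\cap\Q$ there are a signature and rational tables $P^0,P^1$ with the following property. For each rational $\epsilon\in[0,1]$, the table $(1-\epsilon)P^0+\epsilon P^1$ is produced by a model of $G$, and it is produced by a $G$-population iff $\epsilon\in S$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is Proposition \ref{prop:tame}. Part 2 follows from Lemmas \ref{lem:product} and \ref{lem:embed}, since $P^t$ is linear in $t$.
\end{proof}

\begin{corollary}
For a diagram $G$ the following are equivalent, where 2--5 are required for every signature.
\begin{enumerate}
\item $G$ is tame.
\item Models of $G$ and $G$-populations produce the same rational tables.
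\item The set of tables produced by $G$-populations is decidable.
\item Some finitary system, sound for $G$-populations, derives $\varphi_P^C$ for every rational table $P$ that no $G$-population produces.
\item The size of a smallest $G$-population producing $P$, when there is one, is bounded by a total computable function of $P$.
\end{enumerate}
\end{corollary}

\begin{proof}
The tables produced by populations are r.e., so 4 implies 3. Up to renaming latent values, there are finitely many populations of a given size, so 5 implies 3. Given 3, we obtain 4 by taking the required formulas as axioms, and we obtain 5 by searching for a population when one exists. By Theorem \ref{thm:tables}, 1 implies 2 and 3. If 1 fails, then $S=\emptyset$ refutes 2, and an undecidable $S$ refutes 3.
\end{proof}

The equivalence of 1 and 2 does not depend on Theorem \ref{thm:BB}, since $F=1$ defines the empty set.

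\section{Conclusions}

Over finite signatures, $\PCO$ has a finitary weakly complete system and $\PCO^\omega$ has an infinitary strongly complete one. Finitary completeness for all signatures is lost as soon as a non-affine estimand or an independence assumption between latent causes is added. For the narrower task of refuting complete experimental tables, it survives exactly on the tame diagrams.

The negative results concern exact probabilities. Real weights can be approximated by rational ones, so every table that has a model is a limit of tables of populations. Our signatures are also very large, and we do not know what happens for small ranges, for instance for the triangle with binary variables. Finally, when there are arrows between observed variables, a table contains more than the observational distribution. It would be valuable to classify all diagrams with respect to observational data alone. Our construction does not apply directly there, since the value that poses a question may itself be one of the responses.

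\end{document}
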